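\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}

\title{Equilibrium Stopping of a One-Dimensional Diffusion\\ under Model Ambiguity: a Convexity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
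A short proof is given that the fixed-point iteration of Huang and Yu, for stopping a one-dimensional diffusion under an $\alpha$-maxmin preference, converges to a fixed point from every initial policy. We assume that the volatilities do not vanish, that the coefficients considered plausible at each state share a Lipschitz constant, and that the payoff is continuous and tends to zero almost surely once discounted. The proof rests on one elementary fact about the differential equation behind the exit problem: a negative power of its solution is convex, with an exponent depending only on the discount rate and the Lipschitz constant. No compactness of priors, capacity theory, or measurability of the ambiguity is used. The original theorem also asserts that the limit is universally measurable. We prove this when the graph of the priors is analytic, and show that it can fail when the graph is only universally measurable. The original conclusion is thereby obtained in every case in which it is true.
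\end{abstract}

\section{Introduction}

An agent who is unsure of the law of a process $X$ may weigh the least favorable model against the most favorable one. Under the {\it $\alpha$-maxmin} preference of \cite{GMM04}, with a set $\cP$ of priors, a stopping time $\tau$ is worth
\begin{equation}\label{intro}
\alpha\inf_{\P\in\cP}\E^\P[e^{-r\tau}g(X_\tau)]+(1-\alpha)\sup_{\P\in\cP}\E^\P[e^{-r\tau}g(X_\tau)].
\end{equation}
This criterion is in general time-inconsistent. In the spirit of \cite{Strotz55}, one therefore seeks an {\it equilibrium}: a stopping region that the agent has no reason to revise at any state, provided that it is respected afterwards.

\cite{HN18} describe equilibria as the fixed points of a best-response operator $\Theta$, and find them by iterating $\Theta$. For a one-dimensional diffusion with a known law, \cite{HNZ20} and \cite{HZ20} show, under suitable conditions, that the iterates increase and that their union is an equilibrium. The step that depends on the objective is the passage to the limit along increasing stopping regions, which is isolated as Assumption 2.1 (ii) in \cite{HNZ20}. With a single prior, it follows from dominated convergence.

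The main theorem of \cite{HY21}, Theorem 3.1 there, treats \eqref{intro} under drift and volatility uncertainty. The limit must now pass through a supremum over priors, whose volatilities may be arbitrarily small. Their argument goes through tightness of the priors, a study of closures of sets of paths, and convergence theorems for capacities. We know of no other proof.

In this paper, we keep the outline common to these works and replace the limiting argument by calculus. The discounted probability of leaving an interval $(p,q)$ through $q$, starting from $x$, is $\psi(x)/\psi(q)$, where $\psi$ solves a linear differential equation. We show that $\psi^{-m}$ is convex for an exponent $m$ determined by $r$ and the Lipschitz constant of the coefficients. A convex function with values in $[0,1]$ cannot be steep away from the ends of its domain, and uniformity over the priors follows.

The formula $\psi(x)/\psi(q)$ is classical; see \cite{DS53}. So are the Riccati substitution and the barrier argument that we apply to it. Convexity of the fundamental solutions themselves is studied by \cite{Alvarez03}, under conditions on the diffusion. We have not seen the convexity of $\psi^{-m}$ stated before.

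Our results are the following. Both assume nonvanishing volatilities, a common Lipschitz constant at each state, and a continuous payoff whose discounted value tends to zero; see (A1) and (A2) below.
\begin{itemize}[leftmargin=*]
\item[(i)] From {\it any} initial set, the iterates of $\Theta$ increase to a fixed point (Theorem~\ref{thm:main}). The common linear growth bound and the measurability hypothesis of \cite{HY21} are not needed for this. The complete proof is Section~\ref{sec:conv}.

\item[(ii)] \cite{HY21} define $\Theta$ on universally measurable sets only, and their theorem takes for granted, from an earlier proposition, that the iterates remain in this class. Whenever they do, (i) gives the theorem in full. They do if the graph of the priors is analytic (Proposition~\ref{prop:meas}). If the graph is merely universally measurable, as assumed there, they need not, and the limit itself can be nonmeasurable (Proposition~\ref{prop:counter}). This is the one part of the original statement that we do not prove, because it is false.
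\end{itemize}

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:conv} proves the main result, and Section~\ref{sec:meas} settles the question of measurability.

\section{The Set-up}\label{sec:setup}

Let $\Omega:=C([0,\infty);\R)$, with canonical process $B$, and let $\fP(\Omega)$ be the Polish space of Borel probability measures on $\Omega$. Expectations are taken under completed measures. Fix an interval $I=(\ell,\ell')$ with $-\infty\le\ell<\ell'\le\infty$, a discount rate $r>0$, and $\alpha\in[0,1]$. We write $\cU(I)$ for the universally measurable subsets of $I$. For $R\subseteq I$, $\overline R$ is the closure of $R$ {\it relative to $I$}.

\subsection{Model Ambiguity}

Let $\fL$ consist of the pairs $(b,\sigma)$ of Lipschitz functions on $I$ with $\sigma^2>0$ on $I$. For $(b,\sigma)\in\fL$ and $x\in I$, let $\P^x_{b,\sigma}\in\fP(\Omega)$ be the law of the solution to
\[
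dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
absorbed at the endpoints of $I$, where $W$ is a Brownian motion. An equation with Lipschitz coefficients on $\R$ has a unique solution, which does not explode and is strong Markov; see Theorems 5.2.5, 5.2.9 and 5.4.20 of \cite{KS91}. To apply this, extend $b$ and $\sigma$ to $\R$ and stop the solution when it leaves $I$.

At the state $x$, the agent entertains a nonempty set $\Pi(x)\subseteq\fL$ of coefficients, and hence the priors $\cP(x):=\{\P^x_{b,\sigma}:(b,\sigma)\in\Pi(x)\}$. The payoff is a real function $g$ on the closure of $I$ in $\R$. We work under two conditions.
\begin{itemize}
\item[(A1)] For each $x\in I$, there is $K>0$ such that $b$ and $\sigma$ are $K$-Lipschitz for all $(b,\sigma)\in\Pi(x)$.
\item[(A2)] $g$ is continuous, and $e^{-rt}g(B_t)\to0$ $\P$-a.s.\ as $t\to\infty$, for all $x\in I$ and $\P\in\cP(x)$.
\end{itemize}
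Both are among the hypotheses of Theorem 3.1 in \cite{HY21}. The remaining ones are a common linear growth bound on each $\Pi(x)$ and the universal measurability of the graph
\[
\Gamma:=\{(x,\P):x\in I,\ \P\in\cP(x)\}\subseteq I\times\fP(\Omega).
\]

\subsection{Problem Formulation}

For $R\subseteq I$, set $\rho_R:=\inf\{t>0:B_t\in R\}$ and
\begin{equation}\label{J}
J(x,R):=\alpha\inf_{\P\in\cP(x)}\E^\P[e^{-r\rho_R}g(B_{\rho_R})]+(1-\alpha)\sup_{\P\in\cP(x)}\E^\P[e^{-r\rho_R}g(B_{\rho_R})].
\end{equation}
On $\{\rho_R=\infty\}$ the integrand means $\limsup_{t\to\infty}e^{-rt}g(B_t)$, which is a.s.\ zero by (A2). Lemma~\ref{lem:hit} will show that \eqref{J} is well-defined and finite for every $R\subseteq I$, measurable or not. The best response to $R$ is
\[
\Theta(R):=S_R\cup\{x\in R:g(x)=J(x,R)\},\qquad\hbox{where}\quad S_R:=\{x\in I:g(x)>J(x,R)\}.
\]

\begin{definition}
An equilibrium is a set $R\in\cU(I)$ with $\Theta(R)=R$. The set of equilibria is written $\cE$.
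\end{definition}

\section{Convergence of Fixed-Point Iterations}\label{sec:conv}

\subsection{Exit from an Interval}

In this subsection, we fix $x\in I$ and $(b,\sigma)\in\fL$, and write $\E$ for expectation under $\P^x_{b,\sigma}$. Let $K$ be a Lipschitz constant of both $b$ and $\sigma$, and choose $m\ge1$ so large that
\begin{equation}\label{m}
K+K\sqrt{1+2r(m+1)}\le 2rm.
\end{equation}
This choice involves only $K$ and $r$.

Let $T_y:=\inf\{t\ge0:B_t=y\}$ for $y\in I$, and put $T_\ell=T_{\ell'}:=\infty$. For $\ell\le p<x<q\le\ell'$, define
\[
u(p,q):=\E\big[e^{-rT_q}1_{\{T_q<T_p\}}\big],\qquad d(p,q):=\E\big[e^{-rT_p}1_{\{T_p<T_q\}}\big].
\]
The reflection $y\mapsto-y$ preserves $K$ and exchanges the roles of $u$ and $d$.

Given $p\in I$, let $\psi\in C^2(I)$ solve the linear equation
\begin{equation}\label{ode}
\tfrac12\sigma^2\psi''+b\psi'=r\psi,\qquad\psi(p)=0,\quad\psi'(p)=1.
\end{equation}
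Then $\psi'>0$ on $[p,\ell')$. Indeed, at a first zero $z>p$ of $\psi'$ we would have $\psi(z)>0$ and $\psi''(z)\le0$, contrary to \eqref{ode}. For $p<x<q<\ell'$, It\^o's formula shows that $e^{-rt}\psi(B_t)$, stopped at $T_p\wedge T_q$, is a bounded martingale. Letting $t\to\infty$ gives
\begin{equation}\label{exit}
u(p,q)=\psi(x)/\psi(q).
\end{equation}

The next lemma is the key to the paper.

\begin{lemma}\label{lem:convex}
For any $p\in I$, the function $\psi^{-m}$ is convex on $(p,\ell')$.
\end{lemma}

\begin{proof}
Set $v:=\psi/\psi'\ge0$ on $[p,\ell')$. As $(\psi^{-m})''=m\psi^{-m}(v'+m)/v^2$ on $(p,\ell')$, we must show that $v'\ge-m$. By \eqref{ode} and $v'=1-\psi\psi''/(\psi')^2$,
\[
\tfrac12\sigma^2(v'+m)=\tfrac12(m+1)\sigma^2+bv-rv^2.
\]
The right side, as a polynomial in $v$, has one negative root and the positive root
\[
V:=\frac{b+\sqrt{b^2+2r(m+1)\sigma^2}}{2r}.
\]
Hence, at each point, $v'\ge-m$ if and only if $v\le V$. The square root is the Euclidean norm of $(b,\sqrt{2r(m+1)}\,\sigma)$, so $V$ is $m$-Lipschitz by \eqref{m}.

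Suppose that $v(z)>V(z)$ for some $z>p$. Since $v(p)=0<V(p)$, there is a last $y\in[p,z)$ with $v(y)\le V(y)$. Then $v'<-m$ on $(y,z]$, whence
\[
v(z)<v(y)-m(z-y)\le V(y)-m(z-y)\le V(z),
\]
a contradiction.
\end{proof}

Convexity yields a modulus of continuity that depends on $(b,\sigma)$ only through $m$.

\begin{lemma}\label{lem:holder}
Let $\ell\le p'\le p<x<q\le q'\le\ell'$, where $p'\in I$ unless $p'=p$, and $q'\in I$ unless $q'=q$. Set
\begin{equation}\label{eps}
\eps:=\max\left\{\frac{p-p'}{x-p'},\ \frac{q'-q}{q'-x}\right\}^{1/m},
\end{equation}
reading the first ratio as $0$ if $p'=p$, and the second as $0$ if $q'=q$. Then
\[
|u(p,q)-u(p',q')|\le\eps\qquad\hbox{and}\qquad|d(p,q)-d(p',q')|\le\eps.
\]
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{oneside}
u(a,q)\le u(a,q')+\eps,\qquad\forall a\in[\ell,x).
\end{equation}
We may assume $q<q'<\ell'$. Write $q=\theta x+(1-\theta)q'$, with $\theta=(q'-q)/(q'-x)\le\eps^m$. For $a\in I$, let $\psi$ solve \eqref{ode} with $a$ in place of $p$. The function $h:=(\psi(x)/\psi)^m$ is positive and convex on $(a,\ell')$ by Lemma~\ref{lem:convex}, and $h(x)=1$. Thus $h(q)\le\theta+h(q')$. Taking $m$-th roots and using \eqref{exit} gives \eqref{oneside}, as $t\mapsto t^{1/m}$ is subadditive. The case $a=\ell$ follows by monotone convergence as $a\downarrow\ell$, because a path that reaches a point of $I$ has stayed in a compact subset of $I$ until then.

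Now let $\Delta_u:=u(p,q)-u(p',q')$ and $\Delta_d:=d(p,q)-d(p',q')$. Since $T_p\le T_{p'}$, we have $u(p,q)\le u(p',q)$, so that $\Delta_u\le\eps$ by \eqref{oneside}. By reflection, $\Delta_d\le\eps$. Finally,
\[
\Delta_u+\Delta_d=\E\big[e^{-r(T_p\wedge T_q)}-e^{-r(T_{p'}\wedge T_{q'})}\big]\ge0.
\]
Hence $\Delta_u\ge-\Delta_d\ge-\eps$, and likewise $\Delta_d\ge-\eps$.
\end{proof}

Hitting an arbitrary set reduces to leaving an interval. The argument is that of Lemma 4.1 in \cite{HZ20}, with \eqref{exit} supplying the regularity assumed there.

\begin{lemma}\label{lem:hit}
Let $R\subseteq I$. If $x\in\overline R$, then $\rho_R=0$ a.s. If $x\notin\overline R$ and $(p,q)$ is the component of $I\setminus\overline R$ containing $x$, then $\rho_R=T_p\wedge T_q$ a.s. In the latter case, if \textup{(A2)} holds and $(b,\sigma)\in\Pi(x)$,
\begin{equation}\label{payoff}
\E[e^{-r\rho_R}g(B_{\rho_R})]=g(p)\,d(p,q)+g(q)\,u(p,q),
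\end{equation}
where the first term is omitted if $p=\ell$, and the second if $q=\ell'$.
\end{lemma}

\begin{proof}
Let $T_+:=\inf\{t\ge0:B_t>x\}$ and fix $a\in(\ell,x)$. By \eqref{exit}, $\E[e^{-rT_+}]\ge u(a,y)\to1$ as $y\downarrow x$. So $T_+=0$ a.s. By reflection, $B$ also falls below $x$ immediately. Thus, whatever the starting point in $I$, the range of $B$ over every time interval $(0,\delta)$ is a.s.\ a neighborhood of that point.

Let $\tau:=0$ if $x\in\overline R$, and $\tau:=T_p\wedge T_q$ otherwise. Then $\rho_R\ge\tau$, and $B_\tau\in\overline R$ on $\{\tau<\infty\}$. On this event, by the strong Markov property, the range of $B$ over every $(\tau,\tau+\delta)$ is a.s.\ a neighborhood of $B_\tau$, and so meets $R$. Hence $\rho_R=\tau$ a.s. Formula \eqref{payoff} follows, since $\{\tau=\infty\}$ contributes nothing by (A2).
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
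Assume \textup{(A1)} and \textup{(A2)}. For any $R\subseteq I$, the sets $\Theta^n(R)$ are nondecreasing in $n$, and their limit $R_*:=\bigcup_{n\ge0}\Theta^n(R)$ satisfies
\[
\Theta(R_*)=R_*.
\]
In particular, $R_*\in\cE$ whenever the iterates $\Theta^n(R)$ lie in $\cU(I)$. If $\Theta$ maps $\cU(I)$ into itself, then
\begin{equation}\label{all}
\cE=\Big\{\lim_{n\to\infty}\Theta^n(R):R\in\cU(I)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hit}, $J(\cdot,A)=g$ on $\overline A$ for every $A\subseteq I$. Therefore
\begin{equation}\label{grow}
\Theta(A)=A\cup S_A\qquad\hbox{and}\qquad S_A\cap\overline A=\emptyset.
\end{equation}
So the sets $R_n:=\Theta^n(R)$ are nondecreasing, and to obtain $\Theta(R_*)=R_*$ it is enough to show that $J(x,R_*)\ge g(x)$ for each $x\in I\setminus\overline{R_*}$.

Fix such an $x$. By (A1), a single $m$ in \eqref{m} serves all $(b,\sigma)\in\Pi(x)$. Let $(p,q)$ and $(p_n,q_n)$ be the components containing $x$ of $I\setminus\overline{R_*}$ and $I\setminus\overline{R_n}$. Since $R_n\uparrow R_*$, we have $p_n\uparrow p$ and $q_n\downarrow q$. If $p=\ell$, then $p_n=p$ for all $n$; otherwise $p_n\in I$ for large $n$. The same applies on the right. For large $n$, Lemma~\ref{lem:holder} thus applies with $(p',q')=(p_n,q_n)$, and the corresponding numbers $\eps_n$ in \eqref{eps} tend to $0$. By \eqref{payoff} and $0\le u,d\le1$, every $\P\in\cP(x)$ satisfies
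\begin{align*}
&\big|\E^\P[e^{-r\rho_{R_n}}g(B_{\rho_{R_n}})]-\E^\P[e^{-r\rho_{R_*}}g(B_{\rho_{R_*}})]\big|\\
&\hspace{1in}\le|g(p_n)-g(p)|+|g(p)|\,\eps_n+|g(q_n)-g(q)|+|g(q)|\,\eps_n,
\end{align*}
where the terms for an endpoint of $I$ are omitted. The right side does not depend on $\P$ and tends to $0$. Hence $J(x,R_n)\to J(x,R_*)$. As $x\notin R_{n+1}\supseteq S_{R_n}$, we have $J(x,R_n)\ge g(x)$ for all $n$, and so $J(x,R_*)\ge g(x)$.

The last two assertions follow because $\cU(I)$ is a $\sigma$-algebra and every equilibrium is the limit of its own iterates.
\end{proof}

\begin{remark}
It matters that Lemma~\ref{lem:holder} concerns discounted quantities. The hitting times themselves need not converge in probability uniformly over the priors, although this is asserted in Lemma 3.3 of \cite{HY21}. Take $I=\R$, the constant coefficients $\Pi(0)=\{(0,s):0<s\le1\}$, and $A_n=[1+1/n,\infty)$, with union $A=(1,\infty)$. Under $\P^0_{0,s}$, $\rho_{A_n}-\rho_A$ has the law of the time a standard Brownian motion takes to reach $1/(ns)$. Letting $s\downarrow0$ gives $\sup_{\P\in\cP(0)}\P(\rho_{A_n}-\rho_A\ge1)=1$ for every $n$.
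\end{remark}

\section{Measurability of the Limit}\label{sec:meas}

Theorem 3.1 of \cite{HY21} concludes that $R_*\in\cE$ for all $R\in\cU(I)$, and that \eqref{all} holds. We now show that the proviso attached to \eqref{all} is necessary for this conclusion, that it holds under the customary assumption of an analytic graph, and that it cannot be dropped.

We use three standard facts about Polish spaces from Chapter 7 of \cite{BS78}. The map $\P\mapsto\E^\P[F]$ is Borel for bounded Borel $F$. Projections of analytic sets, and their intersections with Borel sets, are analytic. Analytic sets are universally measurable.

\begin{proposition}\label{prop:meas}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[(i)] $R_*\in\cE$ for all $R\in\cU(I)$ if and only if $\Theta$ maps $\cU(I)$ into itself.
\item[(ii)] If $\Gamma$ is analytic, then $\Theta$ maps $\cU(I)$ into itself.
\item[(iii)] With no condition on $\Gamma$, $\overline{R_*}\in\cE$ for every $R\subseteq I$.
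\end{itemize}
\end{proposition}

\begin{proof}
(i) Sufficiency is part of Theorem~\ref{thm:main}. By \eqref{grow}, no point of $\overline{\Theta(R)}$ is added after the first step of the iteration. That is,
\begin{equation}\label{trace}
\Theta(R)=R_*\cap\overline{\Theta(R)}.
\end{equation}
So $R_*\in\cU(I)$ implies $\Theta(R)\in\cU(I)$.

(ii) By \eqref{grow}, it suffices to show that $J(\cdot,R)$ is universally measurable on each of the countably many components $(p,q)$ of $I\setminus\overline R$. For $x\in(p,q)$, Lemma~\ref{lem:hit} lets us replace the integrand in \eqref{J} by the bounded Borel function
\[
F:=g(p)e^{-rT_p}1_{\{T_p<T_q\}}+g(q)e^{-rT_q}1_{\{T_q<T_p\}},
\]
again omitting the term for an endpoint of $I$. For $c\in\R$, the set $\{x:\sup_{\P\in\cP(x)}\E^\P[F]>c\}$ is the projection of $\Gamma\cap\{(x,\P):\E^\P[F]>c\}$, and is therefore analytic. The infimum is handled by passing to $-F$.

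(iii) By Lemma~\ref{lem:hit}, $J(\cdot,\overline{R_*})=J(\cdot,R_*)$. Hence $S_{\overline{R_*}}=S_{R_*}\subseteq R_*$, and \eqref{grow} applies.
\end{proof}

A set of reals is {\it universally null} if it is null for every atomless finite Borel measure. By a theorem of \cite{Grzegorek80}, stated as Theorem 2.8 in \cite{LNS10}, there is a universally null set whose cardinality is the least cardinality of a Lebesgue nonmeasurable set. No set-theoretic axiom beyond ZFC is involved.

\begin{proposition}\label{prop:counter}
Let $I=\R$, $r=1/2$, $\alpha\in(0,1]$, $g(y)=e^{-|y|}$ and $R=(-\infty,0]$. There is $\Pi$, consisting of constant coefficients $(0,s)$ with $0<s\le1$, such that $\Gamma$ is universally measurable while neither $\Theta(R)$ nor $R_*$ is Lebesgue measurable.
\end{proposition}

Such a $\Pi$ meets every hypothesis of Theorem 3.1 in \cite{HY21}.

\begin{proof}
Grzegorek's theorem and a diffeomorphism from $\R$ onto $(0,1)$ provide a Lebesgue nonmeasurable $A\subset(0,1)$, a universally null $N\subset(0,1)$, and a bijection $s:A\to N$. Define
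\[
\Pi(x):=\{(0,1),(0,s(x))\}\quad\hbox{for }x\in A,\qquad\Pi(x):=\{(0,1)\}\quad\hbox{for }x\notin A.
\]
Then $\Gamma$ is the union of the closed set $\{(x,\P^x_{0,1}):x\in\R\}$ and $G:=\{(x,\P^x_{0,s(x)}):x\in A\}$. The Borel map $f(x,\P):=(\E^\P[|B_1-B_0|^2]\wedge1)^{1/2}$ sends $G$ injectively onto $N$. Let $\mu$ be a Borel probability measure on $\R\times\fP(\Omega)$, and let $D$ be the countable set of atoms of $\mu\circ f^{-1}$. The set $G\cap f^{-1}(D)$ is countable. The rest of $G$ lies in $f^{-1}(N\setminus D)$, which is $\mu$-null because $N$ is null for the atomless part of $\mu\circ f^{-1}$. Thus $G$ is $\mu$-measurable, and $\Gamma$ is universally measurable.

For $x>0$ and a constant volatility $\sigma>0$, the Laplace transform of the Brownian passage time gives $\E^{\P^x_{0,\sigma}}[e^{-T_0/2}]=e^{-x/\sigma}$. Hence $J(x,R)=g(x)$ for $x\notin A$, while
\[
J(x,R)=\alpha e^{-x/s(x)}+(1-\alpha)e^{-x}<g(x),\qquad\forall x\in A.
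\]
So $\Theta(R)=R\cup A$ is not Lebesgue measurable. By \eqref{trace}, neither is $R_*$.
\end{proof}

\begin{remark}
\cite{HY21} derive the measurability of $\Theta(R)$ from their Theorem 5.1, according to which, for any two measurable spaces, the projection of a product-measurable set is universally measurable. That statement does not hold in this generality. Give $[0,1]$ its Borel $\sigma$-algebra, and a nonmeasurable $A\subset[0,1]$ the trace $\sigma$-algebra. The diagonal is a measurable subset of $[0,1]\times A$, and its projection on $[0,1]$ is $A$.
\end{remark}

\end{document}
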